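\documentclass[journal,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Convergence Proof for Social Recommendation Aided Spectrum
Learning Under a Long-Run State Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In social recommendation aided distributed spectrum access (DSA), users learn
which channel to choose from their own throughputs and from their friends'
reports. The convergence theorem of Chen, Gong, Yang, and Zhang states that
Boltzmann learning with parameter $\beta<1/(2BD)$ reaches the fixed point of
the expected throughput mapping, where $B$ is the largest mean rate and
$D\geq1$ is the largest interference degree. That mapping presupposes a
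distribution of the channel and recommendation states, which we take to be
their long-run frequencies. Assuming that these frequencies exist and that the
rates have finite variance, we give a short, self-contained proof of almost
sure convergence. One queueing inequality traps the limit points of the
algorithm in a box that must have width zero. The proof uses no differential
equation, fixed point theorem, or stochastic approximation theorem, and it
needs only $(1+2/e)\beta B<1$, whatever the degree. Neither assumption can
simply be dropped. The frequencies exist for independent, identically
distributed states and for ergodic Markov states. When the users' choices feed
back into the recommendations, their existence remains an assumption.
\end{abstract}

\section{Introduction}\label{sec:intro}

Distributed spectrum access (DSA) lets secondary users transmit on licensed
channels while the owners are silent. Since a user senses only one channel at
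a time, it gains from hearing what its friends have sensed. Chen \emph{et al.}
in \cite{CGYZ} built a learning mechanism on this idea. Each user keeps a
\emph{perception} of the throughput of every channel under every
recommendation, and favors the channels with higher perceptions.

Of the three theorems in \cite{CGYZ}, two reduce to short calculations. The
main analytical result is the convergence theorem
\cite[Theorem~2]{CGYZ}, together with the contraction lemma behind it
\cite[Lemma~1]{CGYZ}. It states that if the Boltzmann parameter satisfies
\begin{equation}\label{eq:old}
\beta<\frac{1}{2BD},
\end{equation}
where $B$ is the largest mean rate and $D\geq1$ is the largest interference
degree, then the perceptions converge to the solution of $R(V)=V$. Here $R$ is
the expected throughput mapping.

A proof faces three difficulties: (1) the perceptions are updated
asynchronously, at rates that depend on the perceptions themselves; (2) the
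throughputs may be unbounded; (3) the states are correlated in time, so the
sampling errors are not martingale differences. In this paper we handle all
three with one observation. The excess of a perception over a fixed level is
dominated by the backlog of a queue, and a queue with negative drift empties.

The statement of the theorem needs some care. In \cite{CGYZ}, $R$ is a
time-invariant mapping obtained by averaging over the access strategies. This
presupposes a distribution for the channel and recommendation states, which is
left unspecified there. We use their long-run frequencies, called the
\emph{state law}, and prove convergence on almost every sample path on which
this law exists, for rates of finite variance. We do not prove that
recommendations generated by the learning users always have a state law.
Section~\ref{sec:disc} explains this reading and shows that the theorem fails
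if either condition is just omitted.

\subsection{Summary of Main Contributions}

\begin{itemize}
\item \emph{A Short Convergence Proof}: Given a state law and rates of finite
variance, we prove the contraction lemma and the convergence theorem from
first principles. The only probabilistic input is that an $L^2$-bounded
martingale converges. Boundedness, convergence, and the existence of the fixed
point all come from the same inequality.

\item \emph{A Degree-Free Condition}: Under the same assumptions, the proof
replaces (\ref{eq:old}) by the weaker condition $(1+2/e)\beta B<1$. Thus
$\beta$ need not shrink as the interference graph becomes denser.
\end{itemize}

\subsection{Related Work}

Cominetti \emph{et al.} in \cite{CMS} analyzed this learning rule for games
without states. They combined a maximum-norm contraction with an associated
differential equation and the theory of stochastic approximation; see also
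Bravo \cite{Bravo}. Chen and Huang in \cite{CH11} took the same route for
spectrum access, and in \cite{CH14} they treated interference graphs. The
arXiv version of \cite{CGYZ} announces a contraction argument but does not
include its appendix, so our comparison is with these works. The idea of a
maximum-norm estimate for $R$ comes from them.

The closest direct argument is that of Tsitsiklis in \cite{Tsi}, for
asynchronous iterations with martingale noise. It proves boundedness, controls
auxiliary noise recursions, and then runs an induction over boxes that shrink
to a known fixed point. We keep the use of boxes, but need only one box and no
induction. Regehr and Ayoub in \cite{RA} gave an elementary proof for
Q-learning through an auxiliary decision process. Noise that is correlated in
time is usually treated by differential equations \cite{Borkar} or by Poisson
equations \cite{LXZ}. We avoid both by maximizing the drift separately in each
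state.

Our other ingredients are classical. The queue recursion is Lindley's
\cite{Lindley}. Kulkarni and Horn in \cite{KH} gave a deterministic,
discrete-time analysis of stochastic approximation. Our definition of the
state law is an instance of the weighted averaging condition of Wang
\emph{et al.} in \cite{WCK}.

\section{System Model}\label{sec:model}

We recall the model of \cite{CGYZ}, first its physical part and then its
social part.

\subsection{Physical Graph Model}

There are $N$ users and $M$ channels. User $n$ has a set $\mathcal{N}_n^p$ of
interfering users, and $D=\max_n|\mathcal{N}_n^p|$. Time is slotted.

(1) \emph{Channel state}: In slot $t$, channel $m$ is idle ($S_m(t)=1$) or
busy ($S_m(t)=-1$). It is a Markov chain that moves from busy to idle with
probability $\lambda_m$ and back with probability $\mu_m$.

(2) \emph{Channel rate}: The rates $b_m^n(t)\geq0$ are i.i.d.\ in time with
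mean $B_m^n$. We put $B=\max_{n,m}B_m^n$.

(3) \emph{Channel contention}: User $n$ selects a channel $a_n(t)$ and, if it
is idle, contends with probability $p_n$. Its throughput $U_n(t)$ is
$b_{a_n(t)}^n(t)$ if it contends and no user in $\mathcal{N}_n^p$ contends on
the same channel. Otherwise $U_n(t)=0$.

\subsection{Social Graph Model}

After each slot, users report their observations to their neighbors in a
social graph. The recommendation $I_m^n(t)$ equals $S_m(t)$ if some friend of
user $n$ selected channel $m$, and equals $0$ otherwise. We call this the
\emph{feedback rule}.

The \emph{state} of slot $t$ is $X(t)=(I(t-1),S(t))$. It lists the
recommendations on which the users act and the channel states that they meet,
and it lies in a finite set $\X$. Let $\F_t$ be generated by $X(t)$ and the
history of the earlier slots. Given $\F_t$, the channel selections, the
contention coins, and the rates of slot $t$ are drawn independently. Our
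convergence proof uses nothing else about how the states are generated.

\section{Social Recommendation Aided DSA: Learning With Weak Information}
\label{sec:main}

\subsection{The Distributed Learning Mechanism}

An \emph{entry} is a triple $j=(n,m,i)$ of a user, a channel, and a
recommendation $i\in\{1,-1,0\}$. For a perception vector $v=(v_j)$, a state
$x=(I,S)$, and $\beta>0$, let
\begin{equation}\label{eq:sigma}
\sigma_m^n(x,v)=\frac{\exp(\beta v_{n,m,I_m^n})}
{\sum_{m'}\exp(\beta v_{n,m',I_{m'}^n})}.
\end{equation}
In slot $t$, user $n$ selects channel $m$ with probability
$\sigma_m^n(X(t),V(t-1))$. Let $\chi_j(t)$ be the indicator that $a_n(t)=m$
and $I_m^n(t-1)=i$. Starting from $V_j(0)=1$, the perceptions evolve
as\footnote{A throughput is credited to the recommendation under which the
channel was selected. The update printed in \cite{CGYZ} gives both the index
$t$. We follow the definition of $R$ there, which averages over the strategies
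formed from that recommendation.}
\begin{equation}\label{eq:update}
V_j(t)=V_j(t-1)+\alpha_t\chi_j(t)\bigl(U_n(t)-V_j(t-1)\bigr).
\end{equation}
The smoothing factors $\alpha_t\in[0,1]$ are deterministic, with
$\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

Define the update probability and the mean throughput of entry $j$ by
\begin{align*}
w_j(x,v)&=\ind\{I_m^n=i\}\,\sigma_m^n(x,v),\\
r_j(x,v)&=\ind\{S_m=1\}\,B_m^np_n
\prod_{k\in\mathcal{N}_n^p}\bigl(1-p_k\sigma_m^k(x,v)\bigr).
\end{align*}
Then $0\leq r_j\leq B$. Evaluating at $(X(t),V(t-1))$, we have
\begin{equation}\label{eq:means}
E[\chi_j(t)\mid\F_t]=w_j,\quad E[\chi_j(t)U_n(t)\mid\F_t]=w_jr_j.
\end{equation}

To average over the states, we need their distribution.

\begin{defn}
Let $\xi_t$ be the unit mass at $X(t)$, let $\pi_0$ be any distribution on
$\X$, and let
\begin{equation}\label{eq:pi}
\pi_t=(1-\alpha_t)\pi_{t-1}+\alpha_t\xi_t.
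\end{equation}
A sample path has \emph{state law} $\pi$ if $\pi_t\to\pi$. An entry $(n,m,i)$
is then \emph{active} if $\pi\{x:I_m^n=i\}>0$.
\end{defn}

For $\alpha_t=1/t$, $\pi_t$ is just the empirical distribution of the states.
The expected throughput of user $n$, given that it selects channel $m$ under
recommendation $i$, is
\begin{equation}\label{eq:R}
R_j(v)=\frac{\sum_x\pi(x)\,w_j(x,v)\,r_j(x,v)}{\sum_x\pi(x)\,w_j(x,v)}.
\end{equation}
This is the mapping $R_{m,i}^n$ of \cite{CGYZ}. It is defined exactly when $j$
is active, since otherwise it conditions on a null event. It depends only on
the active entries of $v$.

\subsection{Convergence of the Mechanism}

It helps to allow a different perception vector in each state. For a family
$\bm v=(v^x)_{x\in\X}$, define $R_j(\bm v)$ by using $v^x$ in the terms of
(\ref{eq:R}) indexed by $x$.

\begin{lem}\label{lem:lip}
Let $\kappa=(1+2/e)\beta B$. If two families $\bm v$ and $\hat{\bm v}$ differ
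by at most $\delta$ in every state and every active entry, then
\[
|R_j(\bm v)-R_j(\hat{\bm v})|\leq\kappa\delta
\quad\text{for every active } j.
\]
\end{lem}

Appendix~\ref{app:lip} proves this by one differentiation. The degree does not
appear because additional contenders also lower the chance of a successful
transmission, which offsets their additional influence. Since
$\kappa\leq2\beta BD$, constant families recover \cite[Lemma~1]{CGYZ}.

The second lemma is the queueing fact. Write $z^+=\max\{z,0\}$.

\begin{lem}\label{lem:queue}
Suppose that $\sum_tu_t$ converges, $\eta\geq0$, and
\[
z_t\leq z_{t-1}^++u_t-\eta\alpha_t\quad\text{for all large } t.
\]
Then $z_t$ is bounded above. If $\eta>0$, then $\limsup_tz_t\leq0$.
\end{lem}

\begin{proof}
Given $\varepsilon>0$, take $T$ such that after $T$ the inequality holds and
every sum of consecutive $u_s$ is at most $\varepsilon$. For $t>T$, iterate
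the inequality back to the last $s\in(T,t)$ with $z_s\leq0$, or to $T$ if
there is none. This gives
\[
z_t\leq\varepsilon+\Bigl(z_T^+-\eta\sum_{T<s\leq t}\alpha_s\Bigr)^+,
\]
and both claims follow.
\end{proof}

\begin{thm}\label{thm:main}
Suppose that the rates have finite variance and $(1+2/e)\beta B<1$; the latter
holds under (\ref{eq:old}). On almost every sample path that has a state law,
the active entries of $V(t)$ converge to the unique solution $V^*$ of
\[
R_j(V^*)=V_j^*\quad\text{for every active } j.
\]
\end{thm}

\begin{proof}
By (\ref{eq:means}), the series $\sum_t\alpha_t(\chi_j-w_j)$ and
$\sum_t\alpha_t(\chi_jU_n-w_jr_j)$ are $L^2$-bounded martingales, so they
converge almost surely. Fix a path on which they converge for every $j$ and on
which $\pi_t\to\pi$.

For an entry $j$ and a real level $c$, put $z_t=V_j(t)-c$ and
$g=w_j\,(r_j-c)$. By (\ref{eq:update}),
\begin{align}
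z_t&=\bigl(1-\alpha_t\chi_j(t)\bigr)z_{t-1}
+\alpha_t\chi_j(t)\bigl(U_n(t)-c\bigr)\nonumber\\
&\leq z_{t-1}^++u_t+\alpha_t\,g\bigl(X(t),V(t-1)\bigr),\label{eq:key}
\end{align}
where $\sum_tu_t$ is the second series minus $c$ times the first, and so
converges.

\emph{The perceptions are bounded.} For $c=B$ we have $g\leq0$, so
Lemma~\ref{lem:queue} bounds $V_j(t)$ above. Also $V_j(t)\geq0$. Hence
$\ell_j=\liminf_tV_j(t)$ and $h_j=\limsup_tV_j(t)$ are finite, and the
distance from $V(t)$ to the box $K=\prod_j[\ell_j,h_j]$ tends to zero.

\emph{Each active side of the box lies in the range of $R_j$.} We claim that
for active $j$,
\begin{equation}\label{eq:box}
\min_{\bm v\in K^{\X}}R_j(\bm v)\leq\ell_j\leq h_j
\leq\max_{\bm v\in K^{\X}}R_j(\bm v).
\end{equation}
Let $c$ exceed the maximum. For each state $x$, let $H(x)$ be the maximum of
$g(x,\cdot)$ on $K$, attained at $v^x$. Writing $\pi H=\sum_x\pi(x)H(x)$, we
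have
\[
\pi H=\bigl(R_j(\bm v)-c\bigr)\sum_x\pi(x)\,w_j(x,v^x)<0.
\]
By continuity, $g(X(t),V(t-1))\leq H(X(t))+o(1)$. By (\ref{eq:pi}),
\[
\alpha_tH(X(t))=(\pi_tH-\pi_{t-1}H)+\alpha_t\bigl(\pi H+o(1)\bigr).
\]
The first term on the right telescopes to a convergent series, so it can be
absorbed into $u_t$. Lemma~\ref{lem:queue} now applies to (\ref{eq:key}) with
$\eta=-\pi H/2$ and gives $h_j\leq c$. For $c$ below the minimum, the same
argument with $-z_t$, $-u_t$, and $-g$ gives $\ell_j\geq c$. This proves
(\ref{eq:box}).

\emph{The active sides have length zero.} Let $\delta$ be the largest value of
$h_j-\ell_j$ over active $j$. By (\ref{eq:box}) and Lemma~\ref{lem:lip},
$\delta\leq\kappa\delta$, so $\delta=0$. Thus the active entries converge to
some $V^*$, and (\ref{eq:box}) reads $R_j(V^*)=V_j^*$. Two solutions at
maximum-norm distance $\delta$ also satisfy $\delta\leq\kappa\delta$, so they
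coincide.
\end{proof}

The performance guarantee \cite[Theorem~3]{CGYZ} carries over to the larger
range of $\beta$, by the standard entropy identity for the Boltzmann
distribution.

\begin{thm}\label{thm:gap}
In the setting of Theorem~\ref{thm:main}, fix a user $n$ and a state $x=(I,S)$
with $\pi(x)>0$. Put $y_m=R_{n,m,I_m^n}(V^*)$ and
$\sigma_m=\sigma_m^n(x,V^*)$. Then
\[
\sum_m\sigma_my_m\geq\max_my_m-\frac{\ln M}{\beta}.
\]
\end{thm}

\begin{proof}
By the fixed point equation, $\sigma_m=e^{\beta y_m}/Z$ with
$Z=\sum_me^{\beta y_m}$. Therefore
\begin{align*}
\beta\sum_m\sigma_my_m&=\ln Z+\sum_m\sigma_m\ln\sigma_m\\
&\geq\beta\max_my_m-\ln M.\qedhere
\end{align*}
\end{proof}

\section{Further Discussions}\label{sec:disc}

This section compares Theorem~\ref{thm:main} with the statement in
\cite{CGYZ}. None of it is used in the proof above.

\subsection{The State Law}

Some condition on the states is unavoidable. Take one channel with
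$\lambda_1=\mu_1=1$, which \cite{CGYZ} allows, and a user with no friends, no
interferers, $p_n=1$, and rate $1$. Its throughput alternates between $0$ and
$1$. Split time into blocks. Let $\alpha_t=1/t$ on the idle slots of odd
blocks and the busy slots of even blocks, and $\alpha_t=0$ elsewhere. Choose
the blocks so that $\sum\alpha_t\geq2$ on each. For every $\beta$, the
perception then ends the blocks alternately at or above $1-e^{-2}$ and at or
below $e^{-2}$.

The next lemma, proved in Appendix~\ref{app:law}, gives a sufficient
condition.

\begin{lem}\label{lem:law}
The following holds on almost every sample path. Suppose that a stochastic
matrix $P$, which may depend on the path, satisfies
\[
\Pr\{X(t)=y\mid\F_{t-1}\}-P(X(t-1),y)\to0\quad\text{for all } y,
\]
and that every row of $P^J$ tends to $\pi$ as $J\to\infty$. Then the path has
state law $\pi$.
\end{lem}

So if the states are i.i.d., or form an irreducible aperiodic Markov chain,
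independently of the users' choices, then almost every path has a state law.

Under the feedback rule, the transition from $X(t)$ has a matrix $P_{V(t-1)}$,
where $P_v$ is continuous in $v$. Suppose that the channels are independent
with $0<\lambda_m,\mu_m<1$. Then $P_v^2$ has a positive column, because all
channels may turn idle and stay idle while all users select channel $1$. By
Doeblin's criterion, the rows of $P_v^J$ have a common limit.
Lemma~\ref{lem:law} now shows that almost every path on which $V(t)$ converges
has a state law. Thus our condition is implied by the conclusion of
\cite[Theorem~2]{CGYZ}. Whether it follows from (\ref{eq:old}) alone for such
channels is not settled here.

\subsection{The Meaning of the Mapping $R$}

One might instead put the stationary law of $P_v$ into (\ref{eq:R}), so that
$\pi$ varies with $v$. The resulting mapping $\tilde R$ does not satisfy
\cite[Lemma~1]{CGYZ}, which is why we hold $\pi$ fixed.

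To see this, take two channels with $\lambda_m=\mu_m=1/4$ and unit rates. Let
the social graph be a star with center $n$ and $d$ leaves, and let $p_n=1$.
Let the only interference edge join two leaves, so that $B=D=1$. Let $v$ equal
$\varepsilon=1/48$ on the entries $(k,1,1)$ of the leaves and $0$ elsewhere.
The center selects uniformly, so for $j=(n,1,0)$,
\[
\tilde R_j(v)=\Pr\{S_1(t)=1\mid a_k(t-1)=2\text{ for all leaves } k\}.
\]
Let $A=\{a_n(t-2)=1,\ S_1(t-2)=1\}$, an event of probability $1/4$. Given the
channel states and the earlier selections, all leaves select channel $2$ with
probability $(1+e^{\beta\varepsilon})^{-d}$ on $A$ and $2^{-d}$ off $A$.
Hence, as $d\to\infty$,
\[
\tilde R_j(v)\to\Pr\{S_1(t)=1\mid A^c\}
=\tfrac13\cdot\tfrac58+\tfrac23\cdot\tfrac38=\tfrac{11}{24}.
\]
But $\tilde R_j(0)=1/2$, so the difference tends to $2\varepsilon$. For every
$\beta>0$ and all large $d$, $\tilde R$ is therefore not a maximum-norm
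contraction.

\subsection{The Variance of the Rates}

The model in \cite{CGYZ} asks only for finite means and does not name a mode
of convergence. Its Rayleigh fading example has finite variance. Finite means
alone do not give almost sure convergence. Take an isolated user with $p_n=1$
on a single channel that is always idle. Let $\alpha_t=t^{-2/3}$ and
$\Pr\{b>y\}=y^{-3/2}$ for $y\geq1$. Then
$\sum_t\Pr\{\alpha_tb(t)>C\}=\infty$ for every $C$. By the Borel--Cantelli
lemma the perception, which is at least $\alpha_tb(t)$, is almost surely
unbounded.

If $\alpha_t=O(1/t)$, finite means do suffice, by the usual truncation.
Replace $U_n(t)$ by $U_n(t)\ind\{U_n(t)\leq t\}$. Almost surely this changes
only finitely many terms, and $\sum_tt^{-2}E[b^2\ind\{b\leq t\}]<\infty$. The
conditional means decrease by $o(1)$, which affects no step in the proof of
Theorem~\ref{thm:main}.

\subsection{The Strong Information Case}

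The remaining result, \cite[Theorem~1]{CGYZ}, already has a short proof by
vertex and edge weights (see also \cite[Theorem~7]{CH14}), and we only restate
it. Let $0<p_n<1$ and $c_n=-\ln(1-p_n)$. Let $f_n(m)>0$ be the expected
throughput of user $n$ when it is alone on channel $m$. In
\[
\Phi(a)=\sum_nc_n\ln f_n(a_n)
-\sum_{\{n,k\}:\,k\in\mathcal{N}_n^p,\ a_k=a_n}c_nc_k,
\]
the terms involving $a_n$ add up to $c_n$ times the logarithm of the expected
throughput of user $n$. Hence $\Phi$ is a potential, and every sequence of
better responses is finite.

\section{Conclusion}

Given a state law and rates of finite variance, the convergence of social
recommendation aided learning follows from one derivative estimate and one
queueing inequality. The resulting condition on $\beta$ does not involve the
interference graph. It remains to decide whether this condition also
guarantees a state law under the feedback rule with ergodic channels.

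\appendices

\section{Proof of Lemma~\ref{lem:lip}}\label{app:lip}

Move from $\bm v$ to $\hat{\bm v}$ along a line in unit time, and let a dot
denote the derivative. Fix a state with $\pi(x)>0$. It uses only active
entries, so (\ref{eq:sigma}) gives
\begin{align*}
|\dot\sigma_m^k|
&=\beta\sigma_m^k\Bigl|\sum_{m'\neq m}\sigma_{m'}^k
\bigl(\dot v^x_{k,m,I_m^k}-\dot v^x_{k,m',I_{m'}^k}\bigr)\Bigr|\\
&\leq2\beta\delta\,\sigma_m^k(1-\sigma_m^k).
\end{align*}
Put $q_k=p_k\sigma_m^k$ and $s=\sum_{k\in\mathcal{N}_n^p}q_k$. Then
$|\dot q_k|\leq2\beta\delta\,q_k(1-q_k)$, and the product rule gives
\[
|\dot r_j|\leq2\beta B\delta\,s\prod_{k\in\mathcal{N}_n^p}(1-q_k)
\leq2\beta B\delta\,se^{-s}\leq\frac2e\beta B\delta.
\]
Let $\langle\cdot\rangle$ be the average over states with weights proportional
to $\pi(x)w_j(x,v^x)$, so that $R_j=\langle r_j\rangle$. The quotient rule
gives
\[
\dot R_j=\langle\dot r_j\rangle
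+\bigl\langle(r_j-R_j)\,\dot\sigma_m^n/\sigma_m^n\bigr\rangle.
\]
A variable with values in $[0,B]$ has standard deviation at most $B/2$, so
$\langle|r_j-R_j|\rangle\leq B/2$. Also
$|\dot\sigma_m^n/\sigma_m^n|\leq2\beta\delta$. Hence
$|\dot R_j|\leq(2/e+1)\beta B\delta$, and integrating proves the lemma.
\hfill$\square$

\section{Proof of Lemma~\ref{lem:law}}\label{app:law}

Regard $\xi_t$ as a row vector and put $d_t=\xi_t-E[\xi_t\mid\F_{t-1}]$.
Almost surely, the $L^2$-bounded martingales $\sum_t\alpha_td_{t-l}$ converge
for all $l\geq0$. Fix such a path on which the hypothesis holds. Then
$\xi_t=\xi_{t-1}P+d_t+o(1)$, so for fixed $J$,
\[
\xi_t=\xi_{t-J}P^J+\sum_{l=0}^{J-1}d_{t-l}P^l+o(1).
\]
Given a state $y$ and $\varepsilon>0$, choose $J$ with
$P^J(x,y)\leq\pi(y)+\varepsilon$ for all $x$. Put
$z_t=\pi_t(y)-\pi(y)-3\varepsilon$ and
$u_t=\alpha_t\sum_{l<J}(d_{t-l}P^l)(y)$. Then $\sum_tu_t$ converges, and
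(\ref{eq:pi}) gives $z_t\leq z_{t-1}^++u_t-\varepsilon\alpha_t$ for large $t$.
Since $\varepsilon$ is arbitrary, Lemma~\ref{lem:queue} gives
$\limsup_t\pi_t(y)\leq\pi(y)$ for every $y$. Both distributions have total
mass one, so $\pi_t\to\pi$. \hfill$\square$

\end{document}
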